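# Optimal Stopping with Variational Preferences: A Sharp Minimax Theorem without Time-Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal stopping in discrete time for variational preferences that are continuous from below but need not be time-consistent. The minimax identity stated by Engelage [5] fails in general, and we determine what holds in its place. For payoffs in $[0,1]$ and horizon $T$, its two sides differ by at most $(T/(T+1))^{T+1}<1/e$. The constant is sharp, and an explicit stopping time realizes the guarantee. We obtain sharp refinements for time-consistent and for coherent preferences. On event trees whose nodes are all considered possible, the identity with a stopped penalty holds for all bounded payoffs if and only if the preference is time-consistent. For finite trees, finitely many priors and fixed $T\ge2$, the stopping problem can be solved in polynomial time up to the error $(1-1/T)^T$, and any smaller constant is NP-hard to achieve.

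**Keywords:** Optimal Stopping, Variational Preferences, Convex Risk Measures, Minimax Theorem, Time-Consistency

**JEL-Classification:** C61, C65, D81

## 1 Introduction

The owner of a house, a patent or an American option has to decide when to cash it in, usually without a probability model that she fully trusts. With *variational preferences* she values a payoff $Y$ by
$$\pi(Y)=\min_{\mathbb Q}\big(\mathbb E^{\mathbb Q}[Y]+\alpha(\mathbb Q)\big),$$
where the penalty $\alpha$ records how implausible she finds a model. Stopping a payoff process $X$ is then a game against nature, with lower and upper values
$$V_0=\sup_\tau\inf_{\mathbb Q}\big(\mathbb E^{\mathbb Q}[X_\tau]+\alpha(\mathbb Q)\big),\qquad \overline V_0=\inf_{\mathbb Q}\sup_\tau\big(\mathbb E^{\mathbb Q}[X_\tau]+\alpha(\mathbb Q)\big).$$

For time-consistent multiple priors, Riedel [16] solves the problem by a Snell envelope and proves $V_0=\overline V_0$; see also [7]. Engelage [5] treats the time-consistent variational preferences of [14]. His main results are the Snell envelope solution (Theorem 4.1 there), the identity $V=\overline V$ (Theorem 4.2), and an infinite horizon version of the former. The identity is false as stated: it fails for the entropic preference on two states (Section 5.1). His Theorem 4.1 is not affected.

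The recursive theory has been developed for monetary utilities [4, 13], in continuous time [1], for nondominated priors [15], and for nonconcave evaluations [9]. In particular, [1] proves a minimax theorem in which nature pays the penalty only until the agent stops. These results rest on time-consistency. The closest work without it is [2], which gives sufficient conditions on a set of priors for $V_0=\overline V_0$. It also shows that a property used in earlier proofs of this identity forces time-consistency.

We drop time-consistency and impose no substitute for it. For preferences that are continuous from below we obtain three results.

First, for payoffs in $[0,1]$, an explicit stopping time earns at least $\overline V_0-(T/(T+1))^{T+1}$. The constant cannot be improved, even under time-consistency. For time-consistent preferences, and separately for multiple priors, we find the sharp bound at every level of the value.

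Second, we characterize exact minimax identities on event trees whose nodes are all considered possible. The identity with stopped penalty holds for all payoffs exactly for time-consistent preferences. The identity of [5] holds for all payoffs exactly for time-consistent multiple priors.

Third, on finite trees with finitely many priors, our stopping rule gives the best additive guarantee available in polynomial time, unless P = NP.

The functions in our bounds are those of the prophet inequalities of Hill and Kertz [11], and our extremal examples borrow the geometric payoffs familiar from that theory. Their inequalities measure the value of foresight under one prior, whereas nobody has foresight here. Relaxation to randomized stopping times is a standard device; see [3] for its use with risk measures. For robust Markov decision processes, necessity of rectangularity for dynamic programming is studied in [8], and NP-hardness without rectangularity is shown in [17].

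Section 2 sets up the model. Section 3 treats fractional stopping rules and their rounding. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. Longer proofs are in the Appendix.

## 2 The Model

Let $T\in\{1,2,\dots\}\cup\{\infty\}$. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\mathbb P_0)$ be a filtered probability space with $\mathcal F_0$ trivial and $\mathcal F=\sigma(\bigcup_t\mathcal F_t)$. Relations between random variables hold $\mathbb P_0$-a.s., and $\mathbb E$ is expectation under $\mathbb P_0$. Dates and stopping times are finite and at most $T$. We write $L^\infty_\tau=L^\infty(\mathcal F_\tau)$. A *payoff process* is an adapted process $X$ with $\|X\|:=\sup_t\|X_t\|_\infty<\infty$.

### 2.1 Variational Preferences and their Robust Representation

**Definition 2.1.** A *variational preference at time $t$* is a monotone concave map $\pi_t:L^\infty\to L^\infty_t$ such that

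- $\pi_t(0)=0$ and $\pi_t(Y+Z)=\pi_t(Y)+Z$ for $Z\in L^\infty_t$;
- $Y_k\nearrow Y$ implies $\pi_t(Y_k)\nearrow\pi_t(Y)$.

It is *coherent* if $\pi_t(sY)=s\pi_t(Y)$ for all constants $s\ge0$. It is *time-consistent* if it belongs to a family $(\pi_j)_{j\ge t}$ of variational preferences with $\pi_j=\pi_j\circ\pi_{j+1}$ for $j<T$.

Such maps are 1-Lipschitz and *local*: $\pi_t(\mathbb I_AY)=\mathbb I_A\pi_t(Y)$ for $A\in\mathcal F_t$. Hence coherence extends to nonnegative $s\in L^\infty_t$.

Let $\mathcal M_t$ be the set of probability measures $\mathbb Q\ll\mathbb P_0$ that agree with $\mathbb P_0$ on $\mathcal F_t$. The *minimal penalty* of $\mathbb Q\in\mathcal M_t$ is
$$\alpha_t(\mathbb Q):=\operatorname*{ess\,sup}_{Y\in L^\infty}\big(\pi_t(Y)-\mathbb E^{\mathbb Q}[Y|\mathcal F_t]\big).$$
We write $\pi=\pi_0$ and $\alpha=\alpha_0$, and identify measures with their densities.

**Remark 2.2.** We use three standard facts; see [7, Chapter 4] and [12].

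- **(F1)** $\pi(Y)=\min_{\mathbb Q\in\mathcal M_0}(\mathbb E^{\mathbb Q}[Y]+\alpha(\mathbb Q))$. If $\pi$ is coherent, $\alpha$ takes only the values $0$ and $\infty$. This is the case of multiple priors.
- **(F2)** The sets $\{\alpha\le a\}$, $a\in\mathbb R$, are convex and weakly compact in $L^1$.
- **(F3)** $\pi(Y_k)\to\pi(Y)$ whenever $Y_k\to Y$ a.s. and boundedly.

The *stopped penalty* at a stopping time $\tau$ is
$$\alpha^\tau(\mathbb Q):=\sup_{Y\in L^\infty_\tau}\big(\pi(Y)-\mathbb E^{\mathbb Q}[Y]\big).$$
It is weakly lower semicontinuous, and $0\le\alpha^\tau\le\alpha$.

### 2.2 The Agent's Problem

At time $t$ the agent commits to a stopping time $\tau\ge t$ in order to maximize $\pi_t(X_\tau)$.

**Definition 2.3.** Let $U^{\mathbb Q}_t:=\operatorname{ess\,sup}_{\tau\ge t}\mathbb E^{\mathbb Q}[X_\tau|\mathcal F_t]$. The *value*, the *upper value* and the *stopped upper value* are
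$$V_t:=\operatorname*{ess\,sup}_{\tau\ge t}\pi_t(X_\tau),\qquad \overline V_t:=\operatorname*{ess\,inf}_{\mathbb Q\in\mathcal M_t}\big(U^{\mathbb Q}_t+\alpha_t(\mathbb Q)\big),$$
$$\widehat V_0:=\inf_{\mathbb Q\in\mathcal M_0}\sup_\tau\big(\mathbb E^{\mathbb Q}[X_\tau]+\alpha^\tau(\mathbb Q)\big).$$

Clearly $V_t\le\overline V_t$ and $V_0\le\widehat V_0\le\overline V_0$. In [5], nature is restricted to locally equivalent measures of finite penalty. If one such measure exists, mixing with it shows that the restriction leaves $\overline V_0$ unchanged.

## 3 Fractional Stopping Rules

The upper value is what the agent would obtain if she could sell her position in parts.

**Definition 3.1.** Let $\Lambda_t$ be the set of nonnegative adapted processes $(\lambda_j)_{j\ge t}$ that sum to one and vanish after some deterministic date. For such a *fractional stopping rule*, put $X_\lambda:=\sum_j\lambda_jX_j$.

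**Proposition 3.2 (Duality).** *We have $\overline V_0=\sup_{\lambda\in\Lambda_0}\pi(X_\lambda)$. If $T<\infty$, then $\pi_t(X_\lambda)\le\overline V_t$ for all $\lambda\in\Lambda_t$, with equality for some $\lambda^*\in\Lambda_t$.*

*Proof.* See Appendix A.1. □

Finding $\lambda^*$ is a concave maximization problem. The next lemma converts its solution into a stopping time, path by path.

**Lemma 3.3 (Rounding).** *Let $n\ge0$, $0\le s<n+1$ and $c=(1-\frac{s}{n+1})^{n+1}$. Let $\ell_0,\dots,\ell_n\in[0,1]$, and let $\lambda_0,\dots,\lambda_n\ge0$ sum to one. Then, for some $k\le n$,*
$$\ell_k\le c+s\sum_{i\le k}\lambda_i\ell_i.$$

*Proof.* Call the right-hand side $b_k$ and set $b_{-1}=c>0$. Suppose that $\ell_k>b_k$ for all $k$. Then
$$0<b_{k-1}=b_k-s\lambda_k\ell_k\le(1-s\lambda_k)b_k,$$
so all factors $1-s\lambda_k$ are positive. The inequality of arithmetic and geometric means gives
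$$c\le b_n\prod_{k=0}^n(1-s\lambda_k)\le b_nc.$$
Hence $b_n\ge1\ge\ell_n$, a contradiction. □

Put $c_n:=(n/(n+1))^{n+1}$. The choice $s=1$ yields:

**Corollary 3.4.** *Let $t<T<\infty$, $0\le X\le1$ and $\lambda\in\Lambda_t$. Then*
$$\tau^\lambda:=\min\Big\{j\ge t:\ X_j+c_{T-t}\ge1-\sum_{i=t}^j\lambda_i(1-X_i)\Big\}$$
*is a stopping time bounded by $T$, and $X_{\tau^\lambda}\ge X_\lambda-c_{T-t}$.*

In words, the agent stops as soon as the current payoff is within $c_{T-t}$ of the most that the fractional rule could still earn in total.

## 4 Main Results

For $x\in[0,1]$ let
$$h_0(x)=0,\qquad h_n(x)=nx(1-x^{1/n}),\qquad h_\infty(x)=-x\ln x.$$
These functions are concave and continuous, and $h_n\nearrow h_\infty$. For $n\ge1$ the maximum of $h_n$ is $c_n$, attained at $x=(n/(n+1))^n$. Thus $c_1=1/4$, $c_2=8/27$ and $c_n\nearrow1/e$. Differentiation also gives
$$x+h_n(x)=\min_{0\le p\le1}\big(p^{n+1}+(n+1)(1-p)x\big),\tag{1}$$
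and shows that this function is strictly increasing in $x$.

### 4.1 Finite Horizon

Let $T<\infty$.

**Theorem 4.1 (Sharp Minimax Theorem).** *Let $t<T$, $n=T-t$ and $0\le X\le1$. Let $\pi_t$ be any variational preference.*

(a) *With $\lambda^*$ from Proposition 3.2, the stopping time $\tau^*=\tau^{\lambda^*}$ satisfies*
$$\overline V_t-c_n\le\pi_t(X_{\tau^*})\le V_t\le\overline V_t.$$

(b) *If $\pi_t$ is time-consistent, then $\overline V_t\le\min\{1,\,V_t+h_n(1-V_t)\}$.*

(c) *If $\pi_t$ is coherent, then $V_t\ge\overline V_t-h_{n-1}(1-\overline V_t)$.*

(d) *These bounds are sharp, already for $t=0$ and finite $\Omega$. For each $v\in[0,1]$ there is a time-consistent example with $V_0=v$ and equality in* (b). *One of these examples has $\overline V_0-V_0=c_T$. For each $w\in[0,1]$ there are coherent examples with $(\overline V_0,V_0)$ arbitrarily close to $(w,\,w-h_{T-1}(1-w))$.*

*Proof.* See Appendix A.2 for (a)–(c), and Sections 5.2 and 5.3 for (d). □

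For payoffs in $[a,b]$, rescaling the preference gives $\overline V_t-V_t\le(b-a)c_n$. We next ask when there is no gap at all.

**Assumption 4.2 (Event Tree).** Each $\mathcal F_t$ with $t<T$ is generated, up to null sets, by a countable partition. Each of its atoms has positive probability under some $\mathbb Q$ with $\alpha(\mathbb Q)<\infty$.

The second requirement is automatic under the assumptions of [5].

**Theorem 4.3 (Exact Minimax Identities).** *Let $\pi$ be a variational preference.*

(a) *If $\pi$ is time-consistent, then $\widehat V_0=V_0$ for every payoff process.*

(b) *A time-consistent $\pi$ satisfies $\overline V_0=V_0$ for every payoff process if and only if it is coherent.*

(c) *Under Assumption 4.2, $\widehat V_0=V_0$ holds for every payoff process if and only if $\pi$ is time-consistent. Under the same assumption, $\overline V_0=V_0$ holds for every payoff process if and only if $\pi$ is time-consistent and coherent.*

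*Proof.* See Appendix A.3. □

Part (a) is the discrete-time counterpart of the minimax theorem of [1] (see also [13]), and sufficiency in (b) is essentially the theorem of [7, 16]. Our contribution is necessity. Section 5.4 shows that atomicity cannot be omitted from (c).

The constants of Theorem 4.1 also mark the limit of efficient computation. A *finite instance* consists of a finite event tree, rational payoffs in $[0,1]$, and a finite list of rational priors $\mathbb Q_i$ and penalties $a_i$ with $\min_ia_i=0$. The preference is $\pi(Y)=\min_i(\mathbb E^{\mathbb Q_i}[Y]+a_i)$.

**Theorem 4.4.** *Fix $T\ge2$ and consider finite instances with horizon $T$.*

(a) *A stopping time with $\pi(X_\tau)\ge V_0-(1-1/T)^T$ can be computed in polynomial time.*

(b) *For every $\varepsilon\in(0,(1-1/T)^T]$ it is NP-hard to compute a stopping time with $\pi(X_\tau)\ge V_0-(1-1/T)^T+\varepsilon$, even if all $a_i$ vanish.*

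*Proof.* See Appendix A.4. □

### 4.2 Infinite Horizon

**Theorem 4.5.** *Let $T=\infty$ and let $\pi$ be a variational preference.*

(a) *Let $0\le X\le1$. Then $\overline V_0-V_0\le1/e$. If $\pi$ is time-consistent, then $\overline V_0\le\min\{1,V_0+h_\infty(1-V_0)\}$. If $\pi$ is coherent, then $V_0\ge\overline V_0-h_\infty(1-\overline V_0)$. Examples approach the constant $1/e$ and every point of both boundary curves.*

(b) *Theorem 4.3 remains valid.*

*Proof.* See Appendix A.5 for (a) and Appendix A.3 for (b). □

## 5 Examples

In the finite examples, $\mathbb P_0$ is uniform and $0^0=1$.

### 5.1 Entropic Preferences

Let $T=1$ and $\Omega=\{0,1\}$. Let $\pi(Y)=-\ln\mathbb E[e^{-Y}]$, so that $\alpha$ is relative entropy. Take $X_1(\omega)=\omega$ and $X_0=\pi(X_1)<1/2$. All assumptions of [5] hold, and $V_0=X_0$. However,
$$\overline V_0=\min_{\mathbb Q}\big(\max\{X_0,\mathbb E^{\mathbb Q}[X_1]\}+\alpha(\mathbb Q)\big)>X_0.$$
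Indeed, $\alpha(\mathbb Q)>0$ unless $\mathbb Q=\mathbb P_0$, and $\mathbb E[X_1]>X_0$. This contradicts [5, Theorem 4.2]. The last step of the proof there removes an indicator that exempts nature from the penalty when the agent stops immediately.

### 5.2 Extremal Time-Consistent Preferences

Fix $v\in[0,1]$ and put $q=(1-v)^{1/T}$. On $\Omega=\{0,\dots,T\}$, with generic element $k$, let
$$\mathcal F_t=\sigma(k\wedge t),\qquad X_t=1-q^{T-t}\,\mathbb I_{\{k\ge t\}}.$$
Set $\pi_t(Y)=Y$ on $\{k<t\}$, and
$$\pi_t(Y)=\min_{j\ge t}\big(Y(j)+q^{T-j}-q^{T-t}\big)\quad\text{on }\{k\ge t\}.$$
The penalties telescope, so this family is time-consistent.

Given $\tau$, let $j=\tau(T)$. The states $j$ and $T$ lie in the same atom of $\mathcal F_j$, so $\tau(j)=j$. Therefore
$$\pi(X_\tau)\le X_j(j)+q^{T-j}-q^T=v.$$
Since $X_0=v$, we get $V_0=v$.

Now take $\lambda_1=\dots=\lambda_T=\min\{1-q,1/T\}$ and give the remaining mass to $\lambda_0$. Then $\sum_{i=1}^k\lambda_iq^{T-i}\le q^{T-k}-q^T$, and hence
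$$\overline V_0\ge\pi(X_\lambda)\ge v+q^T(1-\lambda_0)=\min\{1,v+h_T(1-v)\}.$$
So equality holds in Theorem 4.1(b). For $q=T/(T+1)$ the gap is $c_T$.

The relevance assumption of [5] does not improve the bound. Composing the one-step maps $(1-\varepsilon)\pi_t+\varepsilon\mathbb E[\,\cdot\,|\mathcal F_t]$ on $L^\infty_{t+1}$ gives a strictly monotone time-consistent preference. It differs from $\pi$ by at most $T\varepsilon$ on $[0,1]$-valued variables. By Proposition 3.2, both values move by at most $T\varepsilon$.

### 5.3 Extremal Sets of Priors

For $T=1$, constant payoffs prove the last assertion of Theorem 4.1(d). Let therefore $T=n+1\ge2$, and fix $x\in[0,1]$ and an integer $N\ge1$. The states are pairs $(q,k)$ with $q\in\{0,1/N,\dots,1\}$ and $k\in\{0,\dots,n\}$. Set $X_0=0$ and
$$\mathcal F_{1+i}=\sigma(q,k\wedge i),\qquad X_{1+i}=1-q^{n-i}\,\mathbb I_{\{k\ge i\}},\qquad 0\le i\le n.$$
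Let $\lambda$ be uniform on the dates $1,\dots,T$, and put $L=1-X_\lambda$. Summing a geometric series gives
$$q^{n-k}=q^T+T(1-q)L(q,k).\tag{2}$$
Let $\pi$ be the minimal expectation over $\mathcal Q=\{\mathbb Q:\mathbb E^{\mathbb Q}[L]\le x\}$. This set is nonempty because $L(0,0)=0$. We claim that
$$\overline V_0\ge\pi(X_\lambda)\ge1-x,\qquad V_0\le1-x-h_n(x)+T/N.\tag{3}$$

The first part is immediate. For the second, it suffices to consider $\tau\ge1$. Linear programming duality gives
$$1-\pi(X_\tau)=\min_{s\ge0}\Big(sx+\max_\Omega(1-X_\tau-sL)\Big).$$
If $s>T$, the state $(0,0)$ shows that the bracket is at least $Tx\ge x+h_n(x)$.

Otherwise write $s=T(1-p)$ and choose a grid point $q\in[p-1/N,p]$. Let $k=\tau(q,n)-1$. As in Section 5.2, $\tau(q,k)=1+k$. At this state, (2) yields
$$1-X_\tau-sL\ge q^T\ge p^T-T/N.$$
Together with (1), this proves (3).

By (3) and Theorem 4.1(c), the number $y=1-\overline V_0$ satisfies $y\le x$ and
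$$y+h_n(y)\ge1-V_0\ge x+h_n(x)-T/N.$$
Hence $(\overline V_0,V_0)\to(1-x,\,1-x-h_n(x))$ as $N\to\infty$.

### 5.4 A Filtration without Atoms

Let $T=2$ and $\Omega=[0,1]\times\{0,1\}$, with $\mathcal F_1$ generated by the first coordinate. Let $\mathbb Q_p$ be the product of Lebesgue measure and the Bernoulli law with parameter $p$. Take $\mathbb P_0=\mathbb Q_{1/2}$ and $\pi=\min\{\mathbb E^{\mathbb Q_{1/3}},\mathbb E^{\mathbb Q_{2/3}}\}$.

By Lyapunov's convexity theorem, each $\lambda\in\Lambda_1$ can be replaced by a stopping time with the same expected payoff under both priors. By coherence, splitting the position at date $0$ gains nothing. Thus $\overline V_0=V_0$ for all $X$.

However, $\pi$ is linear on $L^\infty_1$. Time-consistency would therefore imply $\pi(Y)=\pi(Y\mathbb I_B)+\pi(Y\mathbb I_{B^c})$ for $B\in\mathcal F_1$. Take $B=[0,\frac12]\times\{0,1\}$, and let $Y$ be the indicator of $([0,\frac12]\times\{1\})\cup((\frac12,1]\times\{0\})$. The two sides are then $1/2$ and $1/3$.

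## 6 Conclusions

For variational preferences that are continuous from below, the order of moves in the stopping game matters by at most $1/e$ of the range of the payoffs. Neither time-consistency nor coherence alone lowers this universal constant. Together they remove the gap, and under Assumption 4.2 both are necessary for that.

We have not characterized the exact minimax identities on filtrations without atoms. It would also be of interest to find the sharp gap for particular preferences, such as average value at risk at a fixed level.

## A Proofs

We use Fan's minimax theorem [6] in the following form. Let $K$ be compact and convex, and let $C$ be convex. Let $f:K\times C\to\mathbb R$ be convex and lower semicontinuous in the first variable and concave in the second. Then $\min_K\sup_Cf=\sup_C\min_Kf$.

### A.1 Proof of Proposition 3.2

For $\lambda\in\Lambda_t$ and $u\in(0,1)$, let $\tau_u=\min\{j:\lambda_t+\dots+\lambda_j\ge u\}$. These are stopping times, and $X_\lambda=\int_0^1X_{\tau_u}\,du$. Hence $\mathbb E^{\mathbb Q}[X_\lambda|\mathcal F_t]\le U_t^{\mathbb Q}$ for $\mathbb Q\in\mathcal M_t$, which gives $\pi_t(X_\lambda)\le\overline V_t$.

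The map $\phi(Y)=\mathbb E[\pi_t(Y)]$ is a variational preference at time $0$. Let $\beta$ be its minimal penalty. Testing with $Y\in L^\infty_t$ shows that $\beta=\infty$ outside $\mathcal M_t$. For $\mathbb Q\in\mathcal M_t$, the families defining $\alpha_t(\mathbb Q)$ and $U_t^{\mathbb Q}$ are upward directed by locality. Thus
$$\beta(\mathbb Q)=\mathbb E[\alpha_t(\mathbb Q)],\qquad \sup_{\lambda\in\Lambda_t}\mathbb E^{\mathbb Q}[X_\lambda]=\mathbb E[U_t^{\mathbb Q}].$$
The minimum in (F1) for $\phi(X_\lambda)$ is attained in $K=\{\beta\le2\|X\|\}$, which is weakly compact. Fan's theorem gives
$$\sup_{\lambda\in\Lambda_t}\mathbb E[\pi_t(X_\lambda)]=\min_{\mathbb Q\in K}\mathbb E\big[U_t^{\mathbb Q}+\alpha_t(\mathbb Q)\big]\ge\mathbb E[\overline V_t].$$
For $t=0$ this proves the first assertion.

If $T<\infty$, then $\Lambda_t$ is weak* compact, and $\lambda\mapsto\phi(X_\lambda)$ is weak* upper semicontinuous by (F1). A maximizer $\lambda^*$ satisfies $\pi_t(X_{\lambda^*})\le\overline V_t$ with equal expectations. So equality holds. □

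### A.2 Proof of Theorem 4.1

We first recall the Snell recursion of [4, 5], with a proof that does not need relevance.

**Lemma A.1.** *Let $(\pi_j)$ be a time-consistent family and $n$ a date. Put $U_n=X_n$ and $U_j=\max\{X_j,\pi_j(U_{j+1})\}$ for $j<n$. Then $U_j=\operatorname{ess\,sup}_{j\le\tau\le n}\pi_j(X_\tau)$.*

*Proof.* For $j<n$ and $j\le\tau\le n$, locality and time-consistency give
$$\pi_j(X_\tau)=X_j\mathbb I_{\{\tau=j\}}+\pi_j\big(\pi_{j+1}(X_{\tau\vee(j+1)})\big)\mathbb I_{\{\tau>j\}}.$$
By backward induction this is at most $U_j$, with equality for $\tau=\min\{i\ge j:U_i=X_i\}$. □

*Proof of Theorem 4.1.* ad (a): Apply $\pi_t$ to the inequality of Corollary 3.4 with $\lambda=\lambda^*$.

ad (b): Let $\lambda=\lambda^*$, $r_j=\sum_{i\ge j}\lambda_i$ and $W_j=\pi_j(\sum_{i\ge j}\lambda_iX_i)$. Then $W_t=\overline V_t$ and $W_j\le r_j\le1$. It suffices to prove by backward induction that
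$$W_j\le r_jV_j+h_{T-j}(1-V_j).\tag{4}$$
This is an equality for $j=T$. For $j<T$, put
$$k=T-j,\qquad r=r_{j+1},\qquad \ell=1-V_j,\qquad L=1-V_{j+1}.$$
Note that $r=1-\lambda_t-\dots-\lambda_j$ is $\mathcal F_j$-measurable. With $\psi(m)=r(1-m)+h_{k-1}(m)$, the induction hypothesis reads $W_{j+1}\le\psi(L)$.

For rational $s\ge1$ let $a_s=\max_{0\le m\le1}(\psi(m)+sm)\in L^\infty_j$. Then $W_{j+1}\le a_s-sL$. Concavity, $\pi_j(0)=0$ and Lemma A.1 give
$$\pi_j(-sL)\le s\pi_j(-L)\le-s\ell.$$
Take the infimum over $s$ and apply Fan's theorem for each fixed $\omega$, using concavity of $\psi$. This yields
$$\pi_j(W_{j+1})\le\inf_{s\ge1}\max_{0\le m\le1}\big(\psi(m)+s(m-\ell)\big)=\max_{\ell\le m\le1}\big(\psi(m)+m-\ell\big).$$
We also have $\pi_j(W_{j+1})\le r$.

Where $\ell>0$, let $m$ attain the last maximum. Average the two bounds with weights $\ell/m$ and $1-\ell/m$ to get
$$\pi_j(W_{j+1})\le r(1-\ell)+\frac{\ell}{m}\big(h_{k-1}(m)+m-\ell\big).$$
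For $k=1$ the last term is $\ell(1-\ell/m)\le h_1(\ell)$. For $k\ge2$ it equals
$$\ell\Big(k-\frac\ell m-(k-1)m^{1/(k-1)}\Big)\le\ell\big(k-k\ell^{1/k}\big)=h_k(\ell),$$
by the inequality of arithmetic and geometric means. Hence $\pi_j(W_{j+1})\le rV_j+h_k(\ell)$. Where $\ell=0$, this is just the bound $\pi_j(W_{j+1})\le r$.

Finally, $W_j=\lambda_jX_j+\pi_j(W_{j+1})$ and $X_j\le V_j$. This proves (4).

ad (c): Write $X_{\lambda^*}=\lambda_t^*X_t+(1-\lambda_t^*)X_\mu$ with $\mu\in\Lambda_{t+1}$, taking $\mu_T=1$ on $\{\lambda_t^*=1\}$. Coherence gives $\overline V_t\le\max\{X_t,\pi_t(X_\mu)\}$. On $\{X_t\ge\overline V_t\}$ there is no gap. On its complement $B$ we have $\pi_t(X_\mu)\ge\overline V_t$.

For rational $p\in(0,1]$, apply Lemma 3.3 to the $n$ dates $t+1,\dots,T$, with losses $1-X_j$, weights $\mu_j$ and $s=n(1-p)$. The first date at which its inequality holds is a stopping time $\tau$, and
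$$1-X_\tau\le p^n+s(1-X_\mu).$$
By coherence,
$$1-V_t\le p^n+n(1-p)(1-\overline V_t)\quad\text{on }B.$$
Take the infimum over $p$ and use (1). □

### A.3 Proof of Theorems 4.3 & 4.5(b)

In this subsection $T\le\infty$.

ad (a): Fix a date $n$, take $U$ from Lemma A.1, and set
$$M_j=U_j+\sum_{i<j}\big(U_i-\pi_i(U_{i+1})\big).$$
This is the variational martingale in the Doob decomposition of [5]. It satisfies $M\ge X$, $M_0=U_0\le V_0$ and $\pi_j(M_{j+1})=M_j$.

For $\tau\le n$ and $Y\in L^\infty_\tau$ we have
$$\pi_j(Y+M_n-M_\tau)=\pi_j(Y)+M_j-M_{j\wedge\tau},\qquad j\le n.$$
This is clear for $j=n$. The step from $j+1$ to $j$ follows on $\{\tau>j\}$ from time-consistency. On $\{\tau\le j\}$ it follows because $(Y-M_\tau)\mathbb I_{\{\tau\le j\}}\in L^\infty_j$.

Let $\mathbb Q_n$ attain the minimum in (F1) for $M_n$. Then $\mathbb E^{\mathbb Q_n}[M_n]+\alpha(\mathbb Q_n)=U_0$, so $\alpha(\mathbb Q_n)\le2\|X\|$. Moreover,
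$$\pi(Y)=\pi(Y+M_n-M_\tau)\le\mathbb E^{\mathbb Q_n}[Y-M_\tau]+U_0.$$
Thus $\mathbb Q=\mathbb Q_n$ satisfies
$$\mathbb E^{\mathbb Q}[X_\tau]+\alpha^\tau(\mathbb Q)\le V_0\tag{5}$$
for all $\tau\le n$. If $T<\infty$, take $n=T$.

If $T=\infty$, let $\mathbb Q$ be a weak cluster point of $(\mathbb Q_n)$, which exists by (F2). It has finite penalty, and it satisfies (5) for bounded $\tau$ by lower semicontinuity. For general $\tau$ and $Y\in L^\infty_\tau$, test (5) at $\tau\wedge n$ with $Y\mathbb I_{\{\tau\le n\}}$. Letting $n\to\infty$ and using (F3) gives (5) at $\tau$.

ad (b): If $\pi$ is coherent, the measure in (5) has penalty zero. Hence $\overline V_0\le V_0$.

Conversely, assume the identity for all $X$. Let $Y\in L^\infty_n$ with $n\ge1$. Take $X_0=\pi(Y)$, $X_n=Y$, and $X_j=-\|Y\|_\infty$ at all other dates. Then $V_0=\pi(Y)$. For $s\in[0,1]$, Proposition 3.2 gives
$$(1-s)\pi(Y)+\pi(sY)\le\overline V_0=\pi(Y).$$
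Together with concavity, this yields $\pi(sY)=s\pi(Y)$. Rescaling covers $s>1$. Martingale convergence and (F3) extend the identity to all $Y\in L^\infty$.

ad (c): By (a), (b) and $V_0\le\widehat V_0\le\overline V_0$, only one implication remains. We assume $\widehat V_0=V_0$ for all $X$ and prove time-consistency. Fix $1\le t<T$ and an atom $A$ of $\mathcal F_t$.

*Step 1: A certainty equivalent on $A$.* For every $Y$, the function $m\mapsto\pi(Y+m\mathbb I_A)$ is concave and nondecreasing. It is therefore strictly increasing while it is below its supremum $p(Y)\le\infty$. This supremum depends only on $Y\mathbb I_{A^c}$. By Assumption 4.2, the function tends to $-\infty$ as $m\to-\infty$, uniformly for $Y$ in a bounded set. Let
$$O=\{Y:\pi(Y)<p(Y)\}=\{Y:\pi(Y)<\pi(Y+\mathbb I_A)\}.$$
This set is open. It is stable under adding constants and under subtracting $m\mathbb I_A$ for $m\ge0$, and hence under adding $m\mathbb I_{A^c}$. Adding $m\mathbb I_{A^c}$ with $m$ large moves any given bounded set into $O$.

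For $Y\in O$ there is a unique number $\kappa(Y)$ such that
$$Y^\circ:=\kappa(Y)\mathbb I_A+Y\mathbb I_{A^c}\quad\text{satisfies}\quad\pi(Y^\circ)=\pi(Y).$$
Replacing $\kappa(Y)$ by $\kappa(Y)\pm\varepsilon$ gives strict inequalities. By (F3), if $Y_k\to Y\in O$ a.s. and boundedly, then eventually $Y_k\in O$, and $\kappa(Y_k)\to\kappa(Y)$.

*Step 2: A common worst case.* Let $n>t$ and $Y\in O\cap L^\infty_n$. Define $X_n=Y$, and $X_t=\kappa(Y)$ on $A$. Give $X$ the value $-\|Y\|_\infty-|\kappa(Y)|$ everywhere else.

A stopping time equals $t$ either on all of $A$ or nowhere on $A$. Accordingly $X_\tau\le Y^\circ$ or $X_\tau\le Y$. Hence $\widehat V_0=V_0=\pi(Y)$.

Take a minimizing sequence for $\widehat V_0$, along which $\alpha^n$ is bounded. By (F2), applied to $\pi$ on $L^\infty_n$, its restrictions to $\mathcal F_n$ have a weak cluster point $\mathbb Q$. Let $\sigma=t$ on $A$ and $\sigma=n$ on $A^c$. Lower semicontinuity gives
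$$\mathbb E^{\mathbb Q}[Y]+\alpha^n(\mathbb Q)\le\pi(Y),\qquad \mathbb E^{\mathbb Q}[Y^\circ]+\alpha^\sigma(\mathbb Q)\le\pi(Y).$$
Consequently,
$$\pi(Z)\le\pi(Y)+\mathbb E^{\mathbb Q}[Z-Y]\qquad\text{for all }Z\in L^\infty_n,\tag{6}$$
$$\pi(Z)\le\pi(Y)+\mathbb E^{\mathbb Q}[Z-Y^\circ]\qquad\text{for all }Z\in L^\infty_n\text{ constant on }A.\tag{7}$$

*Step 3: $\kappa(Y)$ depends only on $Y\mathbb I_A$.* Consider a segment $Y_s=Y+sH$, $s\in[0,1]$, in $O\cap L^\infty_n$, with $H=0$ on $A$. Let $\mathbb Q_s$ be the measure from Step 2 for $Y_s$. Put
$$f_s=\pi(Y_s),\qquad \kappa_s=\kappa(Y_s),\qquad d_s=\mathbb E^{\mathbb Q_s}[H].$$
By (6), $\mathbb Q_s(A)\ge\pi(Y_s+\mathbb I_A)-\pi(Y_s)$. The right-hand side is positive and continuous in $s$, so it is at least some $\delta>0$. Inequalities (6) and (7) give, respectively,
$$f_s\le f_r+(s-r)d_r,\qquad f_r\le f_s+\mathbb Q_s(A)(\kappa_r-\kappa_s)+(r-s)d_s.$$
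Add these, labelling $r$ and $s$ so that $\kappa_s\ge\kappa_r$. We obtain
$$\delta|\kappa_s-\kappa_r|\le(r-s)(d_s-d_r),$$
an inequality that is symmetric in $r$ and $s$. Summing it over a grid of mesh $1/N$ yields $\delta|\kappa_1-\kappa_0|\le(d_0-d_1)/N$. Hence $\kappa_1=\kappa_0$.

Now let $Y,Y'\in O\cap L^\infty_n$ agree on $A$. For large $m$, the polygon through $Y$, $Y+m\mathbb I_{A^c}$, $Y'+m\mathbb I_{A^c}$ and $Y'$ lies in $O$. Therefore $\kappa(Y)=\kappa(Y')$. If $T=\infty$, this extends to all $Y,Y'\in O$ that agree on $A$: condition both on $\mathcal F_n$, let $n\to\infty$, and use the continuity from Step 1.

*Step 4: The preference at the node $A$.* For any $Y$, define $\kappa_A(Y)=\kappa(Y\mathbb I_A+m\mathbb I_{A^c})$ with $m$ large. By Step 3 this does not depend on $m$, and it agrees with $\kappa$ on $O$.

We have $\kappa_A(0)=0$ and $\kappa_A(Y+a)=\kappa_A(Y)+a$. By Step 1, $\kappa_A$ is continuous under bounded a.s. convergence. On any bounded set, $\kappa_A(Y)$ is a strictly increasing function of $\pi(Y\mathbb I_A+m\mathbb I_{A^c})$, for one large $m$. So $\kappa_A$ is monotone and quasiconcave. Being cash invariant, it is concave.

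We claim that, for all $Y$,
$$\pi(Y)=\pi\big(\kappa_A(Y)\mathbb I_A+Y\mathbb I_{A^c}\big).\tag{8}$$
For $Y\in O$ this is the definition. Otherwise let $m_0=\sup\{m:Y+m\mathbb I_A\in O\}$, which lies in $(-\infty,0]$. Apply (8) to $Y+m\mathbb I_A$ and let $m\uparrow m_0$. This gives
$$\pi\big((\kappa_A(Y)+m_0)\mathbb I_A+Y\mathbb I_{A^c}\big)=\pi(Y+m_0\mathbb I_A)=p(Y).$$
By monotonicity, both sides of (8) equal $p(Y)$.

*Step 5: Time-consistency.* Define $\pi_t(Y)=\sum_A\kappa_A(Y)\mathbb I_A$, summing over the atoms of $\mathcal F_t$. If $T<\infty$, let $\pi_T$ be the identity. By Step 4, these maps are variational preferences.

Applying (8) to one atom after another and using (F3) gives $\pi=\pi\circ\pi_t$ for all $t\ge1$. For an atom $A$ of $\mathcal F_t$, locality of $\pi_{t+1}$ then yields
$$\pi(Y\mathbb I_A+m\mathbb I_{A^c})=\pi\big(\pi_{t+1}(Y)\mathbb I_A+m\mathbb I_{A^c}\big).$$
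For large $m$ this says $\kappa_A(Y)=\kappa_A(\pi_{t+1}(Y))$. Hence $\pi_t=\pi_t\circ\pi_{t+1}$. □

### A.4 Proof of Theorem 4.4

Note that $(1-1/T)^T=c_{T-1}$.

ad (a): Maximizing $\pi(X_\lambda)$ over $\Lambda_1$ is a linear program of polynomial size. Its value is at least $\max_{\tau\ge1}\pi(X_\tau)$. Round a solution by Corollary 3.4, and return the better of $\tau^\lambda$ and $\tau=0$.

ad (b): As is common in hardness of approximation, we use the example with the largest relaxation gap as a gadget. We need the following consequence of the main theorem of Guruswami and Lee [10]. For fixed integers $K,T,C\ge2$, it is NP-hard to distinguish between two kinds of $KT$-uniform hypergraphs:

- **Yes:** some colouring of the vertices with $T$ colours uses every colour at least $K-1$ times in every edge.
- **No:** every colouring with $C$ colours has a monochromatic edge.

Choose $K\ge2$ and $N$ with $1/K+T/N<\varepsilon$. Take the model of Section 5.3 with $x=(1-1/T)^{T-1}$, so that $h_{T-1}(x)=c_{T-1}$. Its set $\mathcal Q$ is a polytope with rational extreme points. Let $C$ be the number of its stopping times $\tau\ge1$. All these data depend only on $T$ and $\varepsilon$.

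Given a hypergraph with vertex set $W$, use the state space $W\times\Omega$ and reveal the vertex at date $1$. Payoffs do not depend on the vertex. The priors are $u_I\otimes\mathbb Q$, where $u_I$ is uniform on an edge $I$ and $\mathbb Q$ is an extreme point of $\mathcal Q$. This instance has polynomial size.

In the Yes case, stop at the date given by the colour of the vertex. By (3), every prior gives expected payoff at least
$$(1-1/K)\,\mathbb E^{\mathbb Q}[X_\lambda]\ge1-x-1/K.$$

In the No case, a stopping time $\tau\ge1$ colours each vertex $w$ by the stopping time $\tau(w,\cdot)$ of the gadget. Some edge is monochromatic. By (3), the priors on that edge hold the agent to at most $1-x-c_{T-1}+T/N$. The same bound holds for $\tau=0$.

The two thresholds differ by more than $c_{T-1}-\varepsilon$. Since $\pi(X_\tau)$ can be evaluated in polynomial time, an algorithm as in (b) would distinguish the two cases. □

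### A.5 Proof of Theorem 4.5(a)

Let $V_0^n$ and $\overline V_0^n$ be the values for horizon $n$, with $\pi$ restricted to $L^\infty_n$. Restriction preserves time-consistency and coherence. We have $V_0^n\nearrow V_0$ by (F3), and $\overline V_0^n\nearrow\overline V_0$ by Proposition 3.2. The bounds now follow from Theorem 4.1, because $h_n\le h_\infty\le1/e$ and $h_\infty$ is continuous.

For sharpness, take the examples of Theorem 4.1(d) with horizon $n$, and keep the filtration and the payoff constant after date $n$. This changes neither value. Then let $n\to\infty$. □
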